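# THE POSSIBLE LARGE DEVIATION FUNCTIONS OF LIPSCHITZ FUNCTIONALS OF WEIGHTED EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all functions that coincide, for small $x>0$, with $J_T(x)=-\limsup n^{-1}\log P(T(\alpha_n)\ge x\sqrt n)$ for some $T$. Here $\alpha_n$ is the uniform empirical process, $T$ is Lipschitz for the sup-norm with logarithmic weight, and $T$ of a Brownian bridge has a Gaussian logarithmic tail. They are exactly the functions $J$ for which $J(x)/x^2$ is Lipschitz, semiconcave and positive at $0$. Hence the expansion of Inglot and Ledwina always has one more, cubic, term, and examples show that the remainder $o(x^3)$ admits no rate. For sublinear $T$ the characterization involves, in addition, an explicit differential inequality. Every seminorm in the class has the same $J_T$ near $0$ as some weighted Kolmogorov statistic. Under a slightly stronger Lipschitz condition, which the Anderson–Darling statistic satisfies, this identity holds for all but countably many $x$.

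*Key words and phrases.* Large deviations, weighted empirical process, Kullback–Leibler information, semiconcavity, weighted Kolmogorov statistic.

## 1. Introduction and summary

Write $F_n$ for the empirical distribution function of independent uniform $(0,1)$ variables $U_1,\dots,U_n$, put $\alpha_n(t)=\sqrt n(F_n(t)-t)$, and let $B$ be a Brownian bridge. Set

$$\ell(t)=\log\frac1{t(1-t)},\qquad \|z\|=\sup_{0<t<1}|z(t)|\ell(t),$$

and let $\mathscr D$ consist of those $z\in D[0,1]$ with $z(0)=z(1)=0$ and $\|z\|<\infty$. For $a>0$, denote by $\mathscr T(a)$ the class of $T:\mathscr D\to R$ such that $T(\alpha_n)$ is measurable, $|T(z)-T(z')|\le L\|z-z'\|$ for some $L$, and

$$\log P(T(B)\ge y)=-\frac a2y^2(1+o(1)),\qquad y\to\infty. \tag{1.1}$$

The *large deviation function* of $T$ is

$$J_T(x)=-\limsup_{n\to\infty}n^{-1}\log P\big(T(\alpha_n)\ge x\sqrt n\big),\qquad x>0. \tag{1.2}$$

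We call $J_T$ *exact* at $x$ if the upper limit is a limit.

Inglot and Ledwina [(1993), Proposition 2.1] proved that

$$\lim_{x\to0+}x^{-2}J_T(x)=a/2\qquad\text{for every }T\in\mathscr T(a). \tag{1.3}$$

Their Proposition 5.1 gives $J_T(x)=ax^2/2+O(x^3\log(1/x))$. The weight cannot be made heavier, since large deviations then degenerate [Groeneboom and Shorack (1981)]. We ask how much stronger the conclusion can be made.

More is known for particular statistics. Nikitin (1995) obtained convergent power series for a number of integral statistics, and Nikitin and Ponikarov (1999) did so for nondegenerate $U$-statistics with bounded kernels. For suprema of such $U$-statistics, Nikitin (2010) proved continuity near $0$ and a remainder $O(x^3)$. Abrahamson (1967) and Groeneboom and Shorack (1981) expressed $J_T$ for weighted Kolmogorov statistics as an infimum of binomial rates. Sanov-type theorems, such as those of Groeneboom, Oosterhoff and Ruymgaart (1979), represent $J_T$ as an infimum of Kullback–Leibler numbers. All this work starts from a statistic and computes its function. We know of no earlier description of the functions that can arise.

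We give such a description near $0$, for the whole class (Theorem 2.1) and for its sublinear members (Theorem 2.2). This settles which local statements about $J_T$ can be added to (1.3). The consequences for expansions, including an optimal lower bound for the probabilities, are in Corollary 2.4. Theorem 2.3 shows that weighted Kolmogorov statistics already account for all seminorms.

The results are stated in Section 2. Section 3 bounds $J_T$ by penalized Kullback–Leibler numbers and shows that the minimizing densities are regular. Section 4 treats envelopes of binomial rates. The proofs are completed in Section 5.

## 2. Characterizations and expansions of large deviations

For $0<t<1$ and $0\le s\le1$ put

$$k(s,t)=s\log\frac st+(1-s)\log\frac{1-s}{1-t}.$$

"Near $0$" means on some interval $(0,x_0)$, and "homogeneous" means positively homogeneous of degree one. Fix $a>0$. We use two conditions on a function $J$ defined near $0$.

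**CONDITION 1.** The function $u(x)=J(x)/x^2$, with $u(0)=a/2$, is Lipschitz on some interval $[0,x_0]$, and $u(x)-\kappa x^2$ is concave there for some $\kappa$.

Under Condition 1, $u'$ and $J'$ denote right derivatives, and we put $c=-u'(0)$. Then $J''$ exists almost everywhere, and $J$ and $xJ'-J$ are positive near $0$. By Lemma 4.1 below, there is a unique pair $0<t<s<1$, depending on $x$, such that

$$k(s,t)=J(x),\qquad k(t,s)=xJ'(x)-J(x). \tag{2.1}$$

**CONDITION 2.** For almost every $x$ near $0$, with $s$ and $t$ given by (2.1),

$$x^2J''(x)\le\frac{(s-t)^2}{s(1-s)}.$$

**THEOREM 2.1.** *A function $J$ coincides near $0$ with $J_T$ for some $T\in\mathscr T(a)$ if and only if it satisfies Condition 1. In that case $T(z)$ can be chosen as a homogeneous Lipschitz function of two values $z(t_1),z(t_2)$, with $J_T$ exact near $0$.*

For a continuous $q$ on $(0,1)$ with $\inf q\ell>0$, define the weighted Smirnov and Kolmogorov functionals

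$$D_q^+(z)=\sup_{0<t<1}\frac{z(t)}{q(t)},\qquad D_q(z)=\sup_{0<t<1}\frac{|z(t)|}{q(t)}.$$

Both are Lipschitz. By Borell (1975), both satisfy (1.1) with the constant $\inf_t q^2(t)/\{t(1-t)\}$. We call $q$ symmetric if $q(t)=q(1-t)$.

**THEOREM 2.2.** *A function $J$ coincides near $0$ with $J_T$ for some sublinear $T\in\mathscr T(a)$ if and only if it satisfies Conditions 1 and 2. It does so for some seminorm $T\in\mathscr T(a)$ if and only if, in addition, $c\ge0$.*

*One can take $T=D_q^+$ in the first case and $T=D_q$ in the second, with $q$ continuous and bounded away from $0$ and $\infty$, and with $J_T$ exact near $0$.*

Call $\psi$ *admissible* if it is positive, continuous and symmetric on $(0,1)$, nonincreasing on $(0,1/2]$, and $O(\ell)$. Put $\|z\|_\psi=\sup|z|\psi$.

**THEOREM 2.3.** *Let $T\in\mathscr T(a)$ be sublinear, with Lipschitz constant $L$. There is a bounded continuous $q\ge1/(18L\ell)$ such that*

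$$\lim_{n\to\infty}n^{-1}\log P\big(T(\alpha_n)\ge x\sqrt n\big)=\lim_{n\to\infty}n^{-1}\log P\big(D_q^+(\alpha_n)\ge x\sqrt n\big) \tag{2.2}$$

*for all $x$ near $0$. If $T$ is Lipschitz for $\|\cdot\|_\psi$, where $\psi$ is admissible and $\psi(t)=o(\ell(t))$ as $t\to0$, then (2.2) holds in $[-\infty,0]$ for all $x>0$ outside a countable set. If $T$ is a seminorm, the same assertions hold with $D_q$ in place of $D_q^+$ and a symmetric $q$.*

**REMARK 2.1.** The Anderson–Darling functional $\{\int z^2(t)/[t(1-t)]\,dt\}^{1/2}$ is Lipschitz for $\psi=\ell^{3/4}$. So, outside a countable set, its large deviation function on the whole half-line is that of a weighted Kolmogorov statistic. The same holds for the Cramér–von Mises, Watson and Kuiper statistics, written as seminorms.

**COROLLARY 2.4.** (i) *For every $T\in\mathscr T(a)$ there are constants $c$ and $\kappa$ such that, as $x\to0+$,*

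$$J_T(x)=\frac a2x^2-cx^3-x^3\rho(x),\qquad -\kappa x\le\rho(x)\to0. \tag{2.3}$$

(ii) *Let $c\ge0$, and let $\varepsilon(x)$ be any function tending to $0$ as $x\to0+$. There is $D_q\in\mathscr T(a)$, with $q$ bounded away from $0$ and $\infty$, for which (2.3) holds with $\rho\ge\varepsilon$ near $0$. It can be chosen so that the points at which $J_{D_q}$ is not differentiable are dense near $0$.*

(iii) *Let $T\in\mathscr T(a)$ be sublinear, with $c$ as in (2.3). Define $t_*\in(0,1)$ and $r_*$ by*

$$\frac{1-2t_*}{\sqrt{t_*(1-t_*)}}=\frac{6c}{a^{3/2}},\qquad r_*=\sqrt{at_*(1-t_*)}. \tag{2.4}$$

*Then, for every $0<x<(1-t_*)/r_*$,*

$$\liminf_{n\to\infty}n^{-1}\log P\big(T(\alpha_n)\ge x\sqrt n\big)\ge-k(t_*+r_*x,t_*), \tag{2.5}$$

*with equality for $T(z)=z(t_*)/r_*$. In particular,*

$$J_T(x)\le\frac a2x^2-cx^3+\Big(\frac{a^2}{12}+\frac{3c^2}a\Big)x^4+O(x^5). \tag{2.6}$$

**REMARK 2.2.** The functionals constructed for Theorems 2.1 and 2.2 are Lipschitz for the unweighted sup-norm. Hence the same characterizations hold for the smaller class of Inglot and Ledwina (1990). Sublinearity, however, makes a difference. For $\kappa>a^2/12$, the function $ax^2/2+\kappa x^4$ arises from a Lipschitz functional, but by (2.6) not from a sublinear one.

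**REMARK 2.3.** The upper limit in (1.2) need not be a limit. Let $\varphi(y)=y\{3+\cos\log(1+|y|)\}/4$ and $T(z)=\max\{2z(1/2),\varphi(5z(1/5)/2)\}$. The function $\varphi$ is increasing and Lipschitz, and $\varphi^{-1}(y)/y$ oscillates slowly between $1$ and $2$. So $T\in\mathscr T(1)$. By Chernoff's theorem for the binomial law, the upper and lower limits for small $x$ are $-k(1/5+2x/5,1/5)$ and $-k(1/2+x/2,1/2)$, and these differ.

Fractional powers appear even for simple weights.

**PROPOSITION 2.5.** *Let $T(z)=\sup|z|\ell^{\delta}$ with $\delta=\log2$. Then $a=4(\log4)^{-\log4}$ and*

$$J_T(x)=\frac a2x^2-\Big(\frac{a^5\log2}{96}\Big)^{1/3}x^{10/3}(1+o(1)),\qquad x\to0+.$$

## 3. Inequalities in terms of the Kullback–Leibler information

Since $J_{T/L}(x)=J_T(Lx)$, we assume $L=1$ whenever $T$ is given. Integrals without limits are over $(0,1)$. We use

$$\ell\ge\log4,\qquad \int\ell=2,\qquad\int e^{\ell/2}=\pi,\qquad\int e^{\theta\ell}<\infty\quad(\theta<1).$$

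A *density* means a probability density $p$ on $(0,1)$ with $K(p)=\int p\log p<\infty$. The entropy inequality $\int fp\le K(p)+\log\int e^f$ gives $\int p\ell<\infty$. Put $z_p(t)=\int_0^t(p-1)$ and $\xi_n=\alpha_n/\sqrt n$. Integrating from the nearer endpoint shows that

$$\Big\|\int_0^{\cdot}g\Big\|\le\int|g|\ell\qquad\text{if }\int g=0. \tag{3.1}$$

As $T$ need not be homogeneous, we introduce

$$S_R(z)=\sup_{r\ge R}\frac{T(rz)}r\quad(R\ge1),\qquad S(z)=\lim_{R\to\infty}S_R(z).$$

These functionals are finite and 1-Lipschitz. Moreover $S$ is homogeneous, and $S=T$ if $T$ is homogeneous.

**PROPOSITION 3.1.** *If $S(z_p)>x$, then $J_T(x)\le K(p)$. If $T$ is also homogeneous, then $\liminf n^{-1}\log P(T(\alpha_n)\ge x\sqrt n)\ge-K(p)$.*

**PROOF.** For some $\eta>0$ there are arbitrarily large $r$ with $T(rz_p)>(x+2\eta)r$. Taking $n=\lceil r^2\rceil$ and using the Lipschitz property, we get $T(\sqrt nz_p)>(x+\eta)\sqrt n$ for infinitely many $n$. For homogeneous $T$ this holds for all $n$.

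Suppose the $U_i$ have density $p$. On $(0,b]$, $b<1/2$,

$$|\xi_n-z_p|\ell\le n^{-1}\sum_i\ell(U_i)1\{U_i\le b\}+\int_0^bp\ell,$$

and a similar bound holds on $[1-b,1)$. The law of large numbers and the Glivenko–Cantelli theorem therefore give $\|\xi_n-z_p\|\to0$ a.s. So, for any $\eta'>0$, the event

$$\Big\{\|\xi_n-z_p\|<\eta,\ \sum_i\log p(U_i)\le n(K(p)+\eta')\Big\}$$

has probability tending to $1$. Under the uniform law its probability is then at least $(1-o(1))e^{-n(K(p)+\eta')}$. For the above $n$, it implies $T(\alpha_n)\ge x\sqrt n$. □

The weight $\ell$ has only some exponential moments, so the upper bound takes a penalized form.

**PROPOSITION 3.2.** *Let $\psi$ be admissible, let $Q$ be 1-Lipschitz for $\|\cdot\|_\psi$, and let $\theta>0$ satisfy $\int e^{\theta\psi}<\infty$. Then, with outer probability if necessary,*

$$\limsup_{n\to\infty}n^{-1}\log P(Q(\xi_n)\ge x)\le-\Gamma,\qquad\Gamma=\inf_p\{K(p)+\theta(x-Q(z_p))_+\}. \tag{3.2}$$

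**PROOF.** Fix $0<b<1/2$ and $m\ge2$. Let $V_i=U_i$ if $U_i\in[b,1-b]$. Otherwise draw $V_i$ afresh from the uniform law on $[b,1-b]$. Put $W_i=\psi(U_i)1\{U_i\notin[b,1-b]\}$ and $\bar W=n^{-1}\sum W_i$.

The $V_i$ are independent, uniform on $[b,1-b]$, and independent of $\bar W$. Between $U_i$ and $V_i$ we have $\psi\le\psi(U_i)$. Hence the empirical distribution function $G_n$ of the $V_i$ satisfies $\|F_n-G_n\|_\psi\le\bar W$.

Divide $[b,1-b]$ into $m$ equal cells. Let $\nu_j$ be the relative frequencies of the $V_i$ in these cells, and let $\hat p$ be the histogram density. Put

$$H=\sum_j\nu_j\log(m\nu_j)=K(\hat p)+\log(1-2b).$$

Since $H\ge k(\nu_j,1/m)\ge\nu_j\log m-1$,

$$\|\xi_n-z_{\hat p}\|_\psi\le\bar W+\psi(b)\max_j\nu_j\le\bar W+\psi(b)\frac{H+1}{\log m}.$$

With $\eta=\theta\psi(b)/\log m$, the event $Q(\xi_n)\ge x$ therefore implies

$$\Gamma\le(1+\eta)(H+\theta\bar W)+\eta-\log(1-2b).$$

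There are at most $(n+1)^m$ frequency vectors, and each has probability at most $e^{-nH}$. Thus

$$Ee^{n(H+\theta\bar W)}\le(n+1)^m\Big(1+2\int_0^be^{\theta\psi}\Big)^n.$$

Apply Markov's inequality and let $n\to\infty$, $m\to\infty$ and $b\to0$, in this order. □

For $0<\theta\le1/24$, let $\mathscr P_\theta$ be the set of densities with $|\log p|\le3\theta\ell$ a.e. The regularization in the next lemma is in the spirit of Ekeland (1974).

**LEMMA 3.3.** (a) *Every sequence in $\mathscr P_\theta$ has a subsequence $p_j$ such that $\|z_{p_j}-z_p\|\to0$ and $K(p)\le\liminf K(p_j)$ for some $p\in\mathscr P_\theta$.*

(b) *If $Q$ is 1-Lipschitz for $\|\cdot\|$, the infimum in (3.2), taken over all densities, is attained in $\mathscr P_\theta$.*

**PROOF.** (a) The set $\mathscr P_\theta$ is convex, closed and dominated in $L^1$, hence weakly compact, and $K$ is weakly lower semicontinuous. If $p_j\to p$ weakly, the equicontinuous functions $z_{p_j}$ converge uniformly to $z_p$. Outside $[b,1-b]$ we have $|z_{p_j}-z_p|\ell\le\int_0^b\ell e^{\ell/8}$, which tends to $0$ with $b$.

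(b) Fix a density $p_0$ and minimize $K(p)+\theta\|z_p-z_{p_0}\|$. The level sets of $K$ are weakly compact and both terms are weakly lower semicontinuous, so a minimizer $p$ exists. Since $K(p)+\theta\|z_p-z_{p_0}\|\le K(p_0)$, replacing $p_0$ by $p$ does not increase the expression in (3.2). By (a), it remains to show that $p\in\mathscr P_\theta$.

Let $A$ and $A'$ be sets of positive measure on which $p$ and $\ell$ are bounded, with $1/p$ also bounded on $A$. Perturb $p$ by $\varepsilon(1_{A'}/|A'|-1_A/|A|)$ and let $\varepsilon\downarrow0$. Minimality and (3.1) give

$$\frac1{|A|}\int_A(\log p-\theta\ell)\le\frac1{|A'|}\int_{A'}(\log p+\theta\ell).$$

Hence $|\log p-\gamma|\le\theta\ell$ a.e. for a constant $\gamma$. By Jensen's inequality, $\int e^{\theta\ell}\le\pi^{2\theta}$ and $\int e^{-\theta\ell}\ge\pi^{-2\theta}$. So $\int p=1$ forces $|\gamma|\le2\theta\log\pi\le2\theta\ell$. □

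We shall need to stretch $z_p$ by a factor $1+\varepsilon$. The function $1+(1+\varepsilon)(p-1)$ may be negative near the endpoints, but this can be repaired at a cost of third order. Put

$$K_1(p)=\int(p-1)\log p,\qquad K_2(p)=\int\frac{(p-1)^2}p.$$

**LEMMA 3.4.** *Let $p\in\mathscr P_\theta$. There are densities $p_\varepsilon$ such that, as $\varepsilon\to0$ from either side,*

$$\|z_{p_\varepsilon}-(1+\varepsilon)z_p\|=O(|\varepsilon|^3),\qquad K(p_\varepsilon)=K(p)+\varepsilon K_1(p)+\tfrac12\varepsilon^2K_2(p)+O(|\varepsilon|^3).$$

*Moreover, for an absolute constant $C$,*

$$|K_1(p)-2K(p)|\le C\theta^3,\qquad\big|\tfrac12K_2(p)-2K_1(p)+3K(p)\big|\le C\theta^4. \tag{3.3}$$

**PROOF.** Both $p$ and $1/p$ are at most $e^{\ell/8}$. Put

$$A=\{\ell\le4\log(1/|\varepsilon|)\},\quad\mu=\int_A(p-1),\quad g=(1-1/p)1_A-\mu,\quad p_\varepsilon=p(1+\varepsilon g).$$

We have $\int_{A^c}e^{\ell/4}\le\varepsilon^2\int e^{3\ell/4}$. So the integrals over $A^c$ of $|p-1|\ell$, $(p-1)\log p$ and $(p-1)^2/p$ are $O(\varepsilon^2)$, and so is $\mu$.

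On $A$ we have $1/p\le|\varepsilon|^{-1/2}$, so $|\varepsilon g|\le1/2$ for small $\varepsilon$. As $\int pg=0$, $p_\varepsilon$ is a density. The first estimate follows from (3.1) and

$$p_\varepsilon-1-(1+\varepsilon)(p-1)=-\varepsilon\{(p-1)1_{A^c}+\mu p\}.$$

By Taylor's formula,

$$K(p_\varepsilon)=K(p)+\varepsilon\int pg\log p+\frac{\varepsilon^2}2\int pg^2+O\Big(|\varepsilon|^3\int p|g|^3\Big).$$

The three integrals are $K_1(p)+O(\varepsilon^2)$, $K_2(p)+O(\varepsilon^2)$ and $O(1)$, the last because $p|g|^3=O(p+p^{-2})$.

Finally, put $v=\log p$. Then $K$, $K_1$ and $K_2$ are the integrals of

$$ve^v-e^v+1=\tfrac12v^2+\tfrac13v^3+\cdots,\quad v(e^v-1)=v^2+\tfrac12v^3+\cdots,\quad e^v-2+e^{-v}=v^2+\tfrac1{12}v^4+\cdots.$$

The integrands in (3.3) are thus bounded by multiples of $|v|^3e^{|v|}$ and $v^4e^{|v|}$. Since $|v|\le3\theta\ell\le\ell/8$, (3.3) follows. □

Suppose $p\in\mathscr P_{1/24}$ and $S(z_p)\ge x>0$. For small $\varepsilon\ne0$ and $\varepsilon'=\varepsilon+|\varepsilon|^{5/2}$, Lemma 3.4 gives $S(z_{p_{\varepsilon'}})>(1+\varepsilon)x$. Proposition 3.1 then yields

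$$J_T((1+\varepsilon)x)\le K(p)+\varepsilon K_1(p)+\tfrac12\varepsilon^2K_2(p)+o(\varepsilon^2). \tag{3.4}$$

Define $J^\circ(x)=\inf\{K(\tilde p):S(z_{\tilde p})>x\}$. Letting $\varepsilon\downarrow0$ in the same construction gives

$$J_T(x)\le J^\circ(x)\le K(p). \tag{3.5}$$

**THEOREM 3.5.** *Let $T\in\mathscr T(a)$ with $L=1$. For every $x$ near $0$ there is $p\in\mathscr P_{8ax}$ with $S(z_p)\ge x$ and $K(p)=J_T(x)=J^\circ(x)$. If $T$ is homogeneous, $J_T$ is exact near $0$.*

**PROOF.** By (1.3) we may assume $J_T(x)<ax^2$ and $\theta=8ax\le1/24$. Put

$$\Phi(p)=K(p)+\theta(x-S(z_p))_+,$$

and define $\Phi_R$ in the same way with $S_R$. Then $\Phi_R\uparrow\Phi$.

For $n\ge R^2$, the event $T(\alpha_n)\ge x\sqrt n$ implies $S_R(\xi_n)\ge x$. So Proposition 3.2 and Lemma 3.3(b) give $p_R\in\mathscr P_\theta$ with $\Phi_R(p_R)\le J_T(x)$. Let $\bar p$ be a limit point as $R\to\infty$, in the sense of Lemma 3.3(a). By monotonicity, $\Phi_R(\bar p)\le J_T(x)$ for every $R$, and hence $\Phi(\bar p)\le J_T(x)$.

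Now let $p\in\mathscr P_\theta$ minimize $\Phi$ over all densities, and put $y=S(z_p)$. From $\Phi(p)\le J_T(x)<ax^2$ we get $K(p)<ax^2$ and $y\ge7x/8$.

Suppose $y<x$. Comparing $p$ with $p_\varepsilon$ as $\varepsilon\downarrow0$ gives $K_1(p)\ge\theta y\ge7ax^2$. But (3.3) gives $K_1(p)\le2ax^2+C\theta^3$, a contradiction for small $x$.

Thus $y\ge x$ and $K(p)\le J_T(x)$, and (3.5) gives the equalities. Exactness follows from Proposition 3.1. □

## 4. Envelopes of binomial rates

For $0<t<1$ and $r>0$, let $Y_{t,r}=(1\{U_1\le t\}-t)/r$. Every nondegenerate centred two-point law has this form. For a bounded variable $X$ put $\Lambda_X(\lambda)=\log Ee^{\lambda X}$ and $\Lambda_X^*(x)=\sup_\lambda\{\lambda x-\Lambda_X(\lambda)\}$.

The Cramér transform $\Lambda^*$ of $Y_{t,r}$ is $\beta(x)=k(t+rx,t)$. For $x>0$ and $s=t+rx<1$,

$$\beta(x)=k(s,t),\qquad x\beta'(x)-\beta(x)=k(t,s),\qquad x^2\beta''(x)=\frac{(s-t)^2}{s(1-s)}. \tag{4.1}$$

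By the *envelope* of a set $\mathscr B$ of pairs $(t,r)$ we mean the nondecreasing function

$$x\mapsto\inf\{k(t+rx,t):(t,r)\in\mathscr B,\ t+rx<1\},\qquad\inf\varnothing=\infty.$$

Part (b) of the next lemma is a case of the Markov–Krein theory of extremal moment problems [Karlin and Studden (1966)]. We give a direct proof.

**LEMMA 4.1.** (a) *For any $A_1,A_2>0$ there is exactly one pair $0<t<s<1$ with $k(s,t)=A_1$ and $k(t,s)=A_2$.*

(b) *Let $X$ be centred and take finitely many values, and let $0<x<\max X$. There is $Y=Y_{t,r}$ with $t+rx<1$, $\Lambda_Y\le\Lambda_X$ on $R$, and $\Lambda_Y^*(x)=\Lambda_X^*(x)$.*

**PROOF.** For each $t$, the equation $k(t,s)=A_2$ has a unique solution $s\in(t,1)$, continuous in $t$. As $t\to0$ we have $s\to1-e^{-A_2}$, so $k(s,t)\to\infty$. As $t\to1$ we have $k(s,t)\le\log(1/t)\to0$. This proves existence in (a).

For (b), choose $\lambda_0>0$ with $\Lambda_X'(\lambda_0)=x$. Take a pair $(s,t)$ for $A_1=\Lambda_X^*(x)$ and $A_2=\Lambda_X(\lambda_0)$, and put $r=(s-t)/x$. Since $A_1+A_2=\lambda_0x$, (4.1) gives $\beta(x)=A_1$ and $\beta'(x)=\lambda_0$. Hence $\Lambda_Y'(\lambda_0)=x$ and $\Lambda_Y(\lambda_0)=A_2$. The exponential sum

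$$\Delta(\lambda)=Ee^{\lambda X}-Ee^{\lambda Y}$$

therefore has zeros of order at least two at $0$ and at $\lambda_0$.

By Descartes' rule, the number of real zeros of a nonzero exponential sum, counted with multiplicity, is at most the number of sign changes of its coefficients [Pólya and Szegő (1976), Part V]. At most two coefficients of $\Delta$ are negative. So if $\Delta\not\equiv0$, there are exactly four sign changes, the extreme coefficients are positive, and the two double zeros are the only zeros. Thus $\Delta\ge0$.

If $(s',t')$ is another solution in (a), apply this argument to $X=Y_{t',s'-t'}$, $x=1$ and the pair $(s,t)$. Now $\Delta$ has at most four terms, hence at most three sign changes. So $\Delta\equiv0$ and $(s',t')=(s,t)$. □

**PROPOSITION 4.2.** *Let $T\in\mathscr T(a)$ be sublinear, with $L=1$. Let $\mathscr B_T$ be the set of pairs $(t,r)$ such that*

$$Ee^{\pm Y_{t,r}/6}\le\pi,\qquad k(t+ry,t)\ge J^\circ(y)\quad\text{for }0<y<(1-t)/r. \tag{4.2}$$

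*If $T$ is a seminorm, require (4.2) of $(1-t,r)$ as well. Then:*

(a) *$J^\circ$ is the envelope of $\mathscr B_T$ on $(0,\infty)$.*

(b) *$r\ge1/\{18\ell(t)\}$ for all $(t,r)\in\mathscr B_T$.*

(c) *There is a compact subset of $(0,1)\times(0,\infty)$ which, for all $x$ near $0$, contains every $(t,r)\in\mathscr B_T$ with $t+rx<1$ and $k(t+rx,t)\le ax^2$. Near $0$ the infimum defining the envelope is attained.*

**PROOF.** (a) The envelope is at least $J^\circ$ by definition. For the converse we pass to linear functionals, as in Sethuraman (1964). Let $T(z_p)>x$. Truncating and renormalizing $p$ changes $K(p)$ and $z_p$ arbitrarily little, so we may assume that $p$ is bounded.

On $\{g\in L^1(\ell\,dt):\int g=0\}$, the functional $g\mapsto T(\int_0^\cdot g)$ is sublinear and at most $\int|g|\ell$. The Hahn–Banach theorem gives $f$ with $|f|\le\ell$ such that

$$\int fg\le T\Big(\int_0^\cdot g\Big)\quad\text{for all such }g,\text{ with equality at }g=p-1. \tag{4.3}$$

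Subtracting the mean of $f$ preserves (4.3), and we then have $\int f=0$ and $|f|\le3\ell$.

Let $\bar f$ be the average of $f$ over the cells of a dyadic partition, so fine that $\int\bar fp>x$. Put $X=\bar f(U_1)$. Then $x<\max X$, the entropy inequality gives $\Lambda_X^*(x)\le K(p)$, and Jensen's inequality gives $Ee^{\pm X/6}\le\int e^{\ell/2}=\pi$.

For $0<y<\max X$, some density $\tilde p$ proportional to $e^{\lambda\bar f}$ has $\int f\tilde p=\int\bar f\tilde p=y$ and $K(\tilde p)=\Lambda_X^*(y)$. By (4.3), $T(z_{\tilde p})\ge y$. Since $\Lambda_X^*$ is continuous on $(0,\max X)$, we get $J^\circ\le\Lambda_X^*$ there.

Take $Y=Y_{t,r}$ from Lemma 4.1(b). The inequality $\Lambda_Y\le\Lambda_X$ implies $\max Y\le\max X$ and $\Lambda_Y^*\ge\Lambda_X^*$. So (4.2) holds, and $k(t+rx,t)=\Lambda_X^*(x)\le K(p)$.

If $T$ is a seminorm, $-f$ also satisfies the inequality in (4.3). Applying the same reasoning to $-X$ and $-Y$ gives (4.2) for $(1-t,r)$.

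(b) By (4.2), $te^{(1-t)/(6r)}\le\pi$ and $(1-t)e^{t/(6r)}\le\pi$. Multiplying these gives $1/(6r)\le\ell(t)+2\log\pi\le3\ell(t)$.

(c) Pinsker's inequality $k(s,t)\ge2(s-t)^2$ gives $r^2\le a/2$. Put $Y=Y_{t,r}$ and $\sigma^2=EY^2=t(1-t)/r^2$. By (4.2),

$$\Lambda_Y(\lambda)\le\sigma^2\lambda^2/2+C\lambda^3,\qquad0\le\lambda\le1/12,$$

with an absolute constant $C$. Taking $\lambda=3ax$ gives

$$ax^2\ge\Lambda_Y^*(x)\ge3ax^2-\tfrac92a^2\sigma^2x^2-27Ca^3x^3.$$

So $\sigma^2\ge2/(9a)$ for small $x$. By (b), $\sigma^2\le324\,t(1-t)\ell^2(t)$. Hence $t$ stays away from $0$ and $1$, and then $r$ stays away from $0$.

The infimum is attained because $\mathscr B_T$ is closed in $(0,1)\times(0,\infty)$ and $J^\circ(x)<ax^2$ near $0$. □

Conversely, envelopes come from weighted suprema. The upper bound below uses the union bound for pointwise likelihood ratios, as in Berk and Jones (1979).

**PROPOSITION 4.3.** *Let $q_0$ be bounded, continuous and symmetric, with $\inf q_0\ell>0$. Let $J$ be the envelope of a nonempty set $\mathscr B$ of pairs with $r\ge q_0(t)$. There is a bounded continuous $q\ge q_0$ such that*

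$$\lim_{n\to\infty}n^{-1}\log P\big(D_q^+(\alpha_n)\ge x\sqrt n\big)=-J(x)\qquad\text{whenever }J(x-)=J(x).$$

*If $\mathscr B$ is invariant under $(t,r)\mapsto(1-t,r)$, the same holds for $D_q$ with a symmetric $q$.*

**PROOF.** Put

$$d(t,v)=\max\{d\in[0,1-t]:k(t+d,t)\le v\},\qquad q_1(t)=\sup_{x>0}\frac{d(t,J(x))}x,\qquad q=\max(q_0,q_1).$$

Since $k$ is jointly convex, $d(\cdot,v)$ is concave. Also $d(t,v)\le\min(1,\sqrt{v/2})$, and $J(x)=O(x^2)$ at $0$. So $q_1$ is a supremum of uniformly bounded nonnegative concave functions. It is therefore bounded and locally Lipschitz on $(0,1)$.

If $(t,r)\in\mathscr B$, then $rx\ge d(t,J(x))$ for all $x$, since otherwise $t+rx<1$ and $k(t+rx,t)<J(x)$. Thus $r\ge q(t)$, and $F_n(t)\ge t+rx$ implies $D_q^+(\xi_n)\ge x$. Chernoff's theorem shows that the lower limit is at least $-J(x)$.

Now let $D_q^+(\xi_n)\ge x>y>0$. For some $t$ we have $F_n(t)-t>d(t,J(y))$, so $J(y)<k(F_n(t),t)<\infty$. Define $t_i\in(0,i/n]$ by $k(i/n,t_i)=J(y)$. For $i=nF_n(t)$ we get $t<t_i$, and hence $F_n(t_i)\ge i/n$. By Chernoff's inequality,

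$$P(D_q^+(\xi_n)\ge x)\le ne^{-nJ(y)}.$$

Let $n\to\infty$ and then $y\uparrow x$.

In the invariant case take $q(t)=\max\{q_0(t),q_1(t),q_1(1-t)\}$. We still have $r\ge q(t)$ on $\mathscr B$. Negative deviations are bounded by applying the last argument to the sample $1-U_i$. □

The last lemma turns a differential inequality into an envelope. It is a nonsmooth form of a principle from the theory of generalized convex functions [Peixoto (1949)].

Let $u$ be as in Condition 1. Let $b_\omega(x)$ be a $C^\infty$ function of $(\omega,x)$ near $(\omega_0,0)\in R^2\times R$. Assume that the map $\omega\mapsto(b_\omega(0),b_\omega'(0))$ takes $\omega_0$ to $(u(0),u'(0))$ and has an invertible differential there. By the inverse function theorem, for small $x$ there is a unique $\omega(x)$ close to $\omega_0$ with

$$b_{\omega(x)}(x)=u(x),\qquad b_{\omega(x)}'(x)=u'(x),$$

and $\omega(x)\to\omega_0$ as $x\to0$. Derivatives of $b_\omega$ are always taken with $\omega$ fixed.

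**LEMMA 4.4.** *Suppose $u''(x)\le b_{\omega(x)}''(x)$ for almost all $x$ near $0$. Then, for all sufficiently small $x_1$ and every $x\in(0,x_1]$, the function $b_{\omega(x)}-u$ is nonincreasing on $[0,x]$ and nondecreasing on $[x,x_1]$. In particular, $b_{\omega(x)}\ge u$ on $[0,x_1]$.*

**PROOF.** By the inverse function theorem, $b_\omega''(y)=\Psi(y,b_\omega(y),b_\omega'(y))$, where $\Psi$ has a Lipschitz constant $C$ near $(0,u(0),u'(0))$. The hypothesis reads $u''\le\Psi(y,u,u')$ a.e.

Take $x_1\le\min\{1,1/(4C)\}$ so small that all arguments of $\Psi$ below lie in this neighbourhood. Put $f=b_{\omega(x)}-u$. Then $f(x)=f'(x)=0$ and $f''\ge-C(|f|+|f'|)$ a.e. By Condition 1, the singular part of $df'$ is nonnegative.

Fix $y\in[0,x_1]$, and let $M=\sup|f'|$ on the closed interval between $x$ and $y$. There $|f|\le M$. So, for $y_1\le y_2$ in this interval,

$$f'(y_2)\ge f'(y_1)-M/2. \tag{4.4}$$

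Let $y>x$. Taking $y_1=x$ in (4.4) gives $f'\ge-M/2$, so $M=\sup f'$. Taking $y_2=y$ then gives $f'(y)\ge M/2\ge0$.

Let $y<x$. Taking $y_2=x$ gives $f'\le M/2$, so $M=-\inf f'$. Taking $y_1=y$ then gives $f'(y)\le-M/2\le0$. □

## 5. Proofs of the results of Section 2

For a bounded $g$ with $\int g=0$, write $m_j=\int g^j$. Then

$$x^{-2}K(1+xg)=\frac{m_2}2-\frac{m_3}6x+\frac{m_4}{12}x^2+O(x^3). \tag{5.1}$$

For $g=r(1_{(0,t]}-t)/\{t(1-t)\}$ the left side equals $b_{t,r}(x)=k(t+rx,t)/x^2$, and

$$m_2=\frac{r^2}{t(1-t)},\qquad m_3=m_2^{3/2}\frac{1-2t}{\sqrt{t(1-t)}},\qquad m_4=m_2^2+\frac{m_3^2}{m_2}. \tag{5.2}$$

The map $(t,r)\mapsto(m_2,m_3)$ is a diffeomorphism onto $(0,\infty)\times R$. It takes the pair (2.4) to $(a,6c)$.

**PROOF OF THEOREM 2.1.** *Necessity.* Let $T\in\mathscr T(a)$ and $u(x)=J_T(x)/x^2$. We work on an interval $(0,x_0)$ on which Theorem 3.5 applies.

By (3.4), $J_T$ is upper semicontinuous there. To see that it is lower semicontinuous, let $x_j\to x$ and take the densities $p_j$ of Theorem 3.5. Lemma 3.3(a) gives $p\in\mathscr P_{1/24}$ with $S(z_p)\ge x$ and $K(p)\le\liminf J_T(x_j)$. By (3.5), $J_T(x)\le K(p)$. Hence $u$ is continuous.

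Apply (3.4) to the density of Theorem 3.5, with $\varepsilon=h/x$, and divide by $(1+\varepsilon)^2x^2$. As $h\to0$,

$$u(x+h)\le u(x)+\frac{K_1-2K}{x^3}\,h+\frac{K_2/2-2K_1+3K}{x^4}\,h^2+o(h^2). \tag{5.3}$$

By (3.3) with $\theta=8ax$, both coefficients are bounded in absolute value by a constant $C_a$ that does not depend on $x$.

Let $\kappa>C_a$. If $u(x)-\kappa x^2$ were not concave, its difference with some linear function would have an interior local minimum. Adding (5.3) for $h$ and $-h$ at that point gives a contradiction. So $u(x)-\kappa x^2$ is concave, and $u$ is locally Lipschitz.

At points of differentiability, (5.3) gives $|u'|\le C_a$. Thus $u$ is Lipschitz on $(0,x_0)$, and $u(0+)=a/2$ by (1.3).

*Sufficiency.* Semiconcave functions are minima of smooth families [see Cannarsa and Sinestrari (2004)]. We need such a family made of Kullback–Leibler numbers, and a functional that selects it.

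Let $J$ satisfy Condition 1, and choose $\eta\in(0,1)$ with $a^2/\eta>12\kappa$. Let $g_0$ vanish on $(\eta,1)$. On $(0,\eta]$ let it be a step function with two steps, whose conditional moments of orders $1,2,3$ are $0$, $a/\eta$ and $6c/\eta$. Then $g_0$ takes three distinct values on three intervals, and

$$m_2=a,\qquad m_3=6c,\qquad m_4\ge a^2/\eta>12\kappa.$$

Let $\mathscr G$ be the plane of functions that are constant on these intervals and have integral $0$. Put $b_g(x)=K(1+xg)/x^2$ for $g\in\mathscr G$. The Jacobian of $(m_1,m_2,m_3)$ with respect to the three values is a nonzero multiple of a Vandermonde determinant. So $g\mapsto(b_g(0),b_g'(0))$ has an invertible differential at $g_0$. Also $b_{g_0}''(0)=m_4/6>2\kappa$, while $u''\le2\kappa$ a.e.

Lemma 4.4 therefore gives $x_1\le1$ and nonzero $g_x\in\mathscr G$, $0<x\le x_1$, such that

$$K(1+yg_x)\ge J(y)\quad(0<y\le x_1),\qquad K(1+xg_x)=J(x). \tag{5.4}$$

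We may assume $u\ge a/4$ on $[0,x_1]$. For $0<y\le x_1$, let $N_y$ be the Minkowski functional of the compact convex set

$$C_y=\{g\in\mathscr G:1+yg\ge0,\ K(1+yg)\le J(y)\}.$$

Since $K(1+yg)\le y^2\int g^2$, all the $C_y$ contain a common neighbourhood of $0$. Hence $\tau=\inf_{y\le x_1}N_y$ is homogeneous and Lipschitz. The function $K(1+vg_x)$ increases strictly with $v>0$ as long as it is defined, so (5.4) gives $\tau(g_x)\ge1$.

For $z\in\mathscr D$, let $\dot z\in\mathscr G$ be the derivative of the linear interpolant of $z$ at the endpoints of the three intervals. Define

$$T(z)=\tau(\dot z).$$

Let $0<y<x<x_1$. If $T(\xi_n)\ge x$, then $\dot\xi_n/y\notin C_y$, so the histogram $1+\dot\xi_n$ satisfies $K(1+\dot\xi_n)>J(y)$. This has probability at most $(n+1)^3e^{-nJ(y)}$.

For $x<y\le x_1$, the density $p=1+yg_y$ has $T(z_p)\ge y>x$ and $K(p)=J(y)$, so Proposition 3.1 applies. Letting $y\to x$ from both sides shows that $J_T$ is exact and equal to $J$ on $(0,x_1)$.

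Finally, $\dot B$ is a standard Gaussian vector in the plane $\mathscr G\subset L^2$, and $\tau$ is continuous, homogeneous and somewhere positive. So (1.1) holds with the constant $(\max\{\tau(g):\int g^2=1\})^{-2}$. By (1.3), this constant is $a$. □

**PROOF OF THEOREM 2.2.** *Necessity.* Condition 1 holds by Theorem 2.1. By Theorem 3.5 and Proposition 4.2, for each small $x$ there is a pair $(t_x,r_x)\in\mathscr B_T$, in a fixed compact set, such that $\beta(y)=k(t_x+r_xy,t_x)$ lies above $J_T$ near $x$ and equals it at $x$.

Wherever $J_T''(x)$ exists, it follows that $\beta'(x)=J_T'(x)$ and $\beta''(x)\ge J_T''(x)$. By (4.1) and Lemma 4.1(a), this is Condition 2.

Let $x\to0$ through such points. Any limit point $(t,r)$ of $(t_x,r_x)$ satisfies $b_{t,r}(0)=a/2$ and $b_{t,r}'(0)=-c$. As $\mathscr B_T$ is closed,

$$(t_*,r_*)\in\mathscr B_T. \tag{5.5}$$

For a seminorm, $(1-t_*,r_*)\in\mathscr B_T$ as well. Then $a/2+cx+O(x^2)\ge u(x)=a/2-cx+o(x)$, so $c\ge0$.

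*Sufficiency.* Consider the family $b_{t,r}$ with $\omega_0=(t_*,r_*)$. By (4.1) and Lemma 4.1(a), Condition 2 says exactly that $u''(x)\le b_{\omega(x)}''(x)$ for almost all small $x$. By Lemma 4.4, $J$ coincides on $(0,x_1]$ with the envelope of $\mathscr B=\{\omega(x):0<x\le x_1\}$.

For small $x_1$, Proposition 4.3 applies with $q_0=r_*/2$ and gives the required $D_q^+$. Its constant in (1.1) is $a$, by (1.3).

Now let $c\ge0$. The monotonicity in Lemma 4.4 gives $b_{\omega(x)}'(0)\le u'(0)\le0$. By (5.1) and (5.2), $t\le1/2$ for every pair in $\mathscr B$. For such $t$ and $0<d<t$,

$$k(1-t+d,1-t)=\int_0^d\frac{(d-v)\,dv}{(t-v)(1-t+v)}\ge\int_0^d\frac{(d-v)\,dv}{(t+v)(1-t-v)}=k(t+d,t).$$

So adding the reflected pairs to $\mathscr B$ does not change its envelope, and Proposition 4.3 gives the required $D_q$. □

**PROOF OF THEOREM 2.3.** Apply Proposition 4.3 to $\mathscr B_T$ with $q_0=1/(18\ell)$. By Proposition 4.2, the right side of (2.2) equals $-J^\circ(x)$ at every continuity point of $J^\circ$. For a seminorm the same holds with $D_q$. Near $0$, Theorems 2.1 and 3.5 show that $J^\circ$ is continuous and that the left side of (2.2) equals $-J^\circ(x)$.

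Under the stronger Lipschitz condition, rescale $\psi$ so that $T$ is 1-Lipschitz for $\|\cdot\|_\psi$. Then $\int e^{\theta\psi}<\infty$ for every $\theta$. For $0<y<x$, Proposition 3.2 gives

$$J_T(x)\ge\min\{J^\circ(y),\theta(x-y)\}.$$

Letting $\theta\to\infty$ and $y\uparrow x$ yields $J_T(x)\ge J^\circ(x-)$. Together with Proposition 3.1, this proves (2.2) at all continuity points of the monotone function $J^\circ$. □

**PROOF OF COROLLARY 2.4.** Part (i) holds because the concave function $u(x)-\kappa x^2$ has a finite right derivative at $0$ and lies below its tangent there.

For (ii), choose a nondecreasing $\varphi$ near $0$, with a dense set of jumps, such that $\varphi(0+)=0$ and $\varphi(y)\ge2\sup_{x\le2y}|\varepsilon(x)|$. Put

$$u(x)=\frac a2-cx-\int_0^x\varphi.$$

Condition 1 holds with $\kappa=0$. Condition 2 holds because $u''\le0$ a.e., while $b_{\omega(x)}''(x)\to m_4/6>0$. So Theorem 2.2 applies, and

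$$\rho(x)=x^{-1}\int_0^x\varphi\ge\tfrac12\varphi(x/2)\ge\varepsilon(x).$$

The jumps of $\varphi$ are points of nondifferentiability.

In (iii), inequality (2.5) follows from (5.5), (4.2) and Proposition 3.1. The case of equality is Chernoff's theorem for the binomial law. Formulas (5.1) and (5.2) give (2.6). □

**PROOF OF PROPOSITION 2.5.** Here $T=D_q$ with $q=\ell^{-\delta}\ge1/\ell$, so we may take $L=1$. The least value of $K(p)$ subject to $z_p(t)=d$ is $k(t+d,t)$. Since $q$ is symmetric, $J^\circ$ is the envelope of the pairs $(t,q(t))$.

These pairs belong to $\mathscr B_T$, because $|1\{v\le t\}-t|\ell(t)\le\ell(v)$ for all $t,v\in(0,1)$. By Theorem 3.5, Proposition 4.2(c) and (5.1), for some $\eta>0$,

$$u(x)=\min_{\eta\le t\le1-\eta}\Big\{\frac{m_2(t)}2-\frac{m_3(t)}6x\Big\}+O(x^2).$$

Put $\ell_0=\log4=2\delta$. By (5.2), $\log m_2=\ell-\ell_0\log\ell$. This has its unique minimum at $t=1/2$, where $\ell=\ell_0$, so $a=4\ell_0^{-\ell_0}$. For $t=1/2-h$ we have $\ell-\ell_0=4h^2+O(h^4)$, and therefore

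$$\frac{m_2}2-\frac{m_3}6x=\frac a2+\frac{4a}{\ell_0}h^4\big(1+O(h^2)\big)-\frac23a^{3/2}hx\big(1+O(h^2)\big).$$

The minimizing $h$ tends to $0$ with $x$. The leading terms are minimized at $h^3=\ell_0\sqrt a\,x/24$. Hence

$$u(x)=\frac a2-\frac12\Big(\frac{\ell_0}{24}\Big)^{1/3}a^{5/3}x^{4/3}(1+o(1)),$$

which is the assertion. □
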